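# Survival analysis under label shift when no target death is recorded

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal P$ be a source population in which a covariate $Z$ and a right-censored event time $T$ are observed, and let $\mathcal Q$ be a target population with the same law of $Z$ given $T$. Survival methods for this setting impose a regression model on $\mathcal Q$. We ask whether the model can be dropped if we know when the target subjects were alive, although no death is recorded. We study a cross-section of survivors, and a cohort in which deaths cannot be told from dropouts. Entry and dropout times are assumed independent of $(T,Z)$. In both designs we find the sharp identified set for the target survival probability. It is a single point if, at almost every earlier time, those who die and those who survive differ in their covariate distribution. One binary covariate can suffice.

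Assuming bounded hazards, sampling densities bounded below, and a bounded covariate score with Lipschitz mean given $T$, we determine the minimax rates in the source and target sample sizes $n_1,n_2$. If the mean scores of deaths and survivors stay apart, the rates are $n_1^{-1/2}+n_2^{-1/3}$ for the cross-section and $n_1^{-1/2}+n_2^{-1/2}$ for the cohort. If they may cross transversally, the rates become $n_1^{-1/3}+n_2^{-1/5}$ and $n_1^{-1/3}+n_2^{-1/3}$. Our estimator attains these rates without knowing whether or where a crossing occurs. For the cohort with separated means, we also prove asymptotic normality and give a consistent variance estimator.

## 1 Introduction

Domain adaptation uses a fully observed source population to study a target population whose responses are unavailable. Under label shift, the two populations may have different distributions of the response $T$, but share the conditional distribution of the covariate $Z$ given $T$. Zong, Ma and Van Keilegom (2025) brought this assumption to survival analysis. They observe censored event times in the source and baseline covariates in the target, and fit a parametric model for $T$ given $Z$ in the target. Some restriction is needed, since a discrete covariate, for example, supplies only finitely many equations for a whole survival curve.

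In survival studies, however, an unlabeled subject often comes with a time. A list of living transplant recipients shows how long ago each was transplanted, though it omits those who have died. An insurance file shows when each member left, though it may not say whether the reason was death. Neither data set identifies survival on its own. This raises the question we study: *under label shift, can the target survival curve be recovered without a regression model and without one recorded death, and how accurately?*

The mechanism is simple. As high-risk subjects die, the covariate distribution of the survivors drifts. The velocity of this drift is the hazard times the difference between those who survive and those who die. The target reveals the survivors, and label shift lets the source stand in for the deaths.

We first characterize what this identifies (Theorem 3.1). Under boundedness and Lipschitz conditions, we then bound the risk of an explicit estimator in terms of the gap between deaths and survivors (Theorem 3.2). The bound is minimax optimal in both sample sizes, with no logarithmic loss, when the gap stays away from zero and when it satisfies a linear margin condition (Theorem 3.3). For a binary covariate, the gap vanishes where the two group hazards cross. A single crossing rules out uniform root-$n$ estimation of survival at a later time. Finally, for exit times with a gap bounded away from zero, we obtain a normal limit at rate $\sqrt{\min(n_1,n_2)}$ (Theorem 3.4). This is the rate that Zong et al. obtain from baseline covariates under a parametric model.

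Section 2 discusses earlier work, Section 3 contains the results, and Section 4 their limitations. The proofs are in the Appendix.

## 2 Literature Review

For discrete labels, label shift can be corrected by solving a finite linear system (Lipton et al., 2018). For continuous labels the system becomes an integral equation of the first kind, which Kim et al. (2024) regularize. Lee et al. (2025) estimate target parameters with working models that may be misspecified. Liu et al. (2026) obtain efficient sieve estimators, assuming completeness and uniformly well-conditioned sieve matrices. Completeness fails when $T$ is continuous and $Z$ takes finitely many values.

For censored outcomes, Jin et al. (2026) extend Zong et al. (2025) to semiparametric transformation models for competing risks. Both papers use only baseline covariates from the target. We use one more target variable, a time, and in exchange need neither a regression model nor completeness.

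Methods for missing censoring indicators require the indicator for a positive fraction of the sample (van der Laan and McKeague, 1998; Gijbels et al., 2007). Methods based on survivors alone typically assume a stationary entry process (Keiding et al., 2002; Chan, 2013). Here every indicator is missing and the entry distribution is unknown.

The mechanism we use has a long history in other fields. Change-in-ratio methods estimate mortality from the composition of an animal population before and after a removal of known composition (Kelker, 1940; Paulik and Robson, 1969). Their differential form, our Lemma 3.1, is a known demographic identity (Vaupel and Zhang, 2010). Yashin et al. (1999) work in the opposite direction, combining gene frequencies among survivors with a known life table.

Label shift does not transfer the composition of deaths over a fixed interval, because the populations weight the times within it differently. It transfers only the instantaneous composition, which must be estimated nonparametrically and enters through a denominator that can vanish. Our contribution is the identification and minimax theory for this problem, which to our knowledge has not been studied.

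## 3 Methodology

Scale time so that the horizon of interest is $1$. From $\mathcal P$ we observe $n_1$ independent copies of $(X,\Delta,Z)$, where $X=\min(T,C)$, $\Delta=I(T\le C)$ and $Z\in\mathbb R^d$. We assume that $C$ is independent of $Z$ given $T$, and that the observed death times have a subdensity $p>0$ on $(0,1]$. Censoring may depend on $T$, and follow-up may stop at time $1$.

Label shift means that the law $F_t$ of $Z$ given $T=t$ is common to both populations for $t\in(0,1]$. A source subject observed to die at $t$ then has covariate law $F_t$.

In $\mathcal Q$, let $T>0$ have hazard $\lambda$, with $\Lambda(t)=\int_0^t\lambda<\infty$ and $S=e^{-\Lambda}$ on $[0,1]$. Write $M_t$ for the target law of $Z$ given $T>t$. Independently of the source, we have $n_2$ independent observations from one of two designs.

**Design S (survivors).** We observe $(A,Z)$, where $A$ has an unknown positive density $g$ on $[0,1]$ and $Z$ given $A=s$ has law $M_s$. This arises when entry times are independent of $(T,Z)$, only living subjects are sampled, and $A$ is the time since entry.

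**Design E (exits).** We observe $(Y,Z)$, where $Y=\min(T,C^*)$ and the dropout time $C^*>0$ is independent of $(T,Z)$, with an unknown hazard $\lambda_c$ that is integrable on $[0,1]$. The reason for exit is not recorded. An exit after time $1$ is recorded only as $Y>1$. We write $H(s)=Q(Y>s)$.

Baseline covariates, which are draws from $M_0$, do not determine $S$.

**Example 3.1.** Let $Z$ be binary, with $M_0=\mathrm{Bernoulli}(1/2)$ and $F_t=\mathrm{Bernoulli}(11/20)$ for $t\le1$. For the source constructed in Appendix D, every constant $\lambda\in[0,2]$ is compatible with these laws. The survivors distinguish these hazards, because $Q(Z=1\mid T>t)=(11-e^{\lambda t})/20$.

Fix a measurable score $W=\phi(Z)\in[0,1]^k$, and define
$$
\mu(t)=\int\phi\,dF_t,\qquad m(t)=\int\phi\,dM_t,\qquad D(t)=\mu(t)-m(t).
$$

**Lemma 3.1.** *The function $m$ is absolutely continuous, and almost everywhere*
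$$
-m'(t)=\lambda(t)D(t).\tag{3.1}
$$

**Theorem 3.1 (Identification).** *Fix $t\le1$ and let $\mathcal N=\{s\in(0,t]:F_s=M_s\}$. The values of $\Lambda(t)$ compatible with the law of the data are exactly*
$$
\int_{(0,t]\setminus\mathcal N}\lambda+\int_{\mathcal N}\tilde\lambda ,
$$
*where $\tilde\lambda\ge0$ is any integrable function, subject in Design E to $\tilde\lambda\le\lambda+\lambda_c$. If $\mathcal N$ is Lebesgue null, the target law of $(T,Z)$ on $\{T\le t\}$ is identified. This condition is also necessary for identifying $S(t)$ in Design S, and in Design E when $\lambda+\lambda_c>0$ almost everywhere.*

**Example 3.2.** For binary $Z=W$ with group hazards $\lambda(t\mid z)$, at times with $\lambda(t)>0$,
$$
D(t)=m(t)\{1-m(t)\}\,\frac{\lambda(t\mid1)-\lambda(t\mid0)}{\lambda(t)}.
$$
Thus $S$ is identified whenever both groups are present and their hazards differ almost everywhere. Under proportional hazards with ratio $r\ne1$, we have $D=m(1-m)(r-1)/\{1+m(r-1)\}$, which stays away from zero on $[0,1]$.

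We now turn to estimation. Let $L\ge1$ be a given constant, and consider the following conditions on $[0,1]$.

- **A1.** $\lambda\le L$, $p\ge1/L$, and $|\mu(s)-\mu(u)|\le L|s-u|$.
- **A2.** In Design S, $g\ge1/L$. In Design E, $\lambda_c\le L$.
- **B1 (separation).** $|D|\ge1/L$.
- **B2 (crossings allowed).** $\mathrm{Leb}\{s:|D(s)|\le x\}\le Lx$ for all $x>0$.

None of $\lambda,\lambda_c,p,g$ need be continuous. Condition B2 is weaker than B1 and, for suitable $L$, allows finitely many transversal zeros of $D$. By (3.1) and A1, $m$ is $L\sqrt k$-Lipschitz and $D$ is $L'$-Lipschitz, where $L'=L(1+\sqrt k)$. We put $n_0=\min(n_1,n_2)\ge2$ and write $\lesssim$ for inequality up to a constant depending only on $k$ and $L$.

By (3.1), $d\Lambda=-a^{\rm T}dm$ wherever $D\neq0$, with $a=D/|D|^2$. To stabilize the division, fix a map $\rho:\mathbb R^k\to\mathbb R^k$ with three bounded continuous derivatives such that $\rho(x)=x/|x|^2$ for $|x|\ge1/2$. Put $\rho_b(x)=\rho(x/b)/b$.

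Suppose an interval $J=(t_0,t_K]$ of length $b$ is cut into $K$ equal cells $I_l=(t_{l-1},t_l]$. Let $\hat\mu_l$ be the average of $W$ over the source deaths observed in $I_l$. In Design E, let $\hat m_l$ be the average of $W$ over subjects with $Y>t_l$. In Design S, let it be the average over subjects with $A\in I_l$, and set $\hat m_0=\hat m_1$. Empty averages are zero. Define
$$
\hat U_l=\hat m_{l-1}-\hat m_l,\qquad \hat D_l=\hat\mu_l-\hat m_l,\qquad
\hat\Lambda_J(t)=\sum_{l\ge1:\,t_l\le t}\hat U_l^{\rm T}\rho_b(\hat D_l).\tag{3.2}
$$

We apply (3.2) on intervals whose lengths are comparable to the local size of $|D|$. Let
$$
\psi(x)=(n_1x^3)^{-1/2}+
\begin{cases}(n_2x^5)^{-1/3}&\text{in Design S},\\ (n_2x^3)^{-1/2}&\text{in Design E},\end{cases}
$$
with $\psi(0)=\infty$. Split each sample into two halves.

1. For every dyadic interval $J\subseteq(0,1]$ whose length $b$ satisfies $\psi(b)\le1$, compute $\hat D_1$ with $K=1$ from the first halves. Call it $\bar D_J$, and *accept* $J$ if $|\bar D_J|\ge3L'b$.
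2. *Select* the accepted intervals that are maximal under inclusion. On each, compute (3.2) from the second halves with $K=\lfloor1/\psi(b)\rfloor$, and truncate the result to $[0,Lb]$.
3. Let $\hat\Lambda(t)$ be the sum over selected intervals, and put $\hat S=e^{-\hat\Lambda}$.

**Theorem 3.2 (Risk Bound and Consistency).** *Under A1–A2, in either design,*
$$
\sup_{t\le1}E|\hat S(t)-S(t)|\lesssim\int_0^1\min\{1,\psi(|D(s)|)\}\,ds.
$$
*In particular, the risk tends to zero as $n_0\to\infty$ if $D\ne0$ almost everywhere.*

If $Z$ takes finitely many values and $W$ is its vector of indicators, then $D(s)=0$ exactly when $F_s=M_s$. The condition for consistency is then the identification condition of Theorem 3.1 with $t=1$.

**Theorem 3.3 (Minimax Rates).** *Fix $t\in(0,1]$ and $L\ge40$. Consider all models with $Z=W\in[0,1]^k$ that satisfy A1, A2 and the indicated condition. Up to constants depending on $k,L,t$, the minimax risk $\inf_{\check S}\sup E|\check S-S(t)|$ is as follows.*

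| | B1 (separation) | B2 (crossings allowed) |
|---|---|---|
| Design S | $n_1^{-1/2}+n_2^{-1/3}$ | $n_1^{-1/3}+n_2^{-1/5}$ |
| Design E | $n_1^{-1/2}+n_2^{-1/2}$ | $n_1^{-1/3}+n_2^{-1/3}$ |

*In each design, $\hat S(t)$ attains both rates, for any $Z$ and $\phi$ satisfying the conditions. The lower bounds hold for binary $Z$ with $M_0$ known. Under B2 they hold with a single crossing, located near $t/2$.*

**Remark 3.1.** Since $M_0$ may be taken as known, an additional sample of baseline covariates cannot improve these rates. The two samples also play unequal roles in Design S. Under B1, a source of size $n_2^{2/3}$ already gives the rate attainable with an unlimited source.

The same rates are available for survival within covariate groups.

**Corollary 3.1.** *Assume A1–A2 and either B1 or B2. For any given Borel set $B$ with $M_0(B)\ge1/L$, the probability $Q(T>t\mid Z\in B)$ can be estimated at the corresponding rate in Theorem 3.3.*

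For inference in Design E, we remove the leading bias caused by the division. Cut $(0,1]$ into $K$ equal cells and use the full samples. Let $\hat V_l$ be the unbiased sample covariance matrix of $W$ among the source deaths in $I_l$, divided by their number. Set it to zero if there are fewer than two. With $\varrho=\rho_{1/L}$ and $\nabla^2\varrho[V]=\sum_{i,j}V_{ij}\partial_i\partial_j\varrho$, define
$$
\hat R_l=\varrho(\hat D_l)-\tfrac12\nabla^2\varrho(\hat D_l)[\hat V_l],\qquad
\hat\lambda_l=\hat U_l^{\rm T}\hat R_l,\qquad
\hat\Lambda^{\rm c}(t)=\sum_{t_l\le t}\hat\lambda_l .
$$
Let $\hat\varepsilon_{jl}=(W_j-\hat m_l)I(Y_j>t_l)/\hat H(t_l)$, where $\hat H$ is the empirical version of $H$ and $0/0=0$. Put
$$
\hat\chi_j=\sum_{t_l\le t}\hat R_l^{\rm T}(\hat\varepsilon_{j,l-1}-\hat\varepsilon_{jl}+\hat\lambda_l\hat\varepsilon_{jl}),\qquad
\hat s^2=\sum_{t_l\le t}\hat\lambda_l^2\hat R_l^{\rm T}\hat V_l\hat R_l+n_2^{-2}\sum_{j=1}^{n_2}\hat\chi_j^2 .
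$$

**Theorem 3.4 (Asymptotic Normality).** *In Design E, assume A1, A2 and B1, and fix $t\in(0,1]$. Let $n_0\to\infty$ with $n_0/n_i\to c_i\in[0,1]$ for $i=1,2$. Suppose $K/n_0^{1/2}\to\infty$ and $K/n_0^{2/3}\to0$. Then*
$$
\sqrt{n_0}\,\{\hat\Lambda^{\rm c}(t)-\Lambda(t)\}\xrightarrow{d}N(0,\sigma^2),\qquad n_0\hat s^2\xrightarrow{p}\sigma^2=c_1\sigma_P^2+c_2\sigma_Q^2 .
$$
*Here, with $v(s)=\mathrm{var}(W\mid T=s)$ and $\Delta^*(s)=a(s)^{\rm T}\{W-m(s)\}$,*
$$
\sigma_P^2=\int_0^t\frac{\lambda^2\,a^{\rm T}va}{p},\qquad \sigma_Q^2=E\chi^2,\qquad
\chi=\frac{I(Y\le t)\Delta^*(Y)}{H(Y)}-\int_0^{\min(Y,t)}\frac{\lambda+\Delta^*\lambda_c}{H}.
$$

**Remark 3.2.** The variable $\Delta^*(Y)$ has mean one among deaths and mean zero among dropouts, so it acts as a substitute for the missing indicator. The term $\sigma_P^2$ is the cost of learning it from the source. If $\sigma^2>0$, the limits $\exp\{-\hat\Lambda^{\rm c}(t)\mp1.96\,\hat s\}$ give an asymptotic 95% confidence interval for $S(t)$.

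## 4 Discussion

Under label shift, knowing when target subjects were alive can replace a regression model. The method reads every drift in the survivors' covariates as mortality, so the independence of entry and dropout is a substantive assumption. If entry, dropout or source censoring depends on a discrete covariate, the results can be applied within its strata, provided the assumptions hold there. For $k\ge2$, equation (3.1) also requires $m'$ to be parallel to $D$, a restriction that involves no target deaths.

The estimators use the constant $L$. We have not studied the best choice of $\phi$, semiparametric efficiency, or finite-sample performance. Confidence intervals in Design S, and in the presence of crossings, remain open.

## Appendix

### A Proofs of Lemma 3.1 and Theorem 3.1

We have $S(t)m(t)=E_Q\{WI(T>t)\}=m(0)-\int_0^t\mu\lambda S$. Since $S$ is absolutely continuous and positive, so that $m$ is absolutely continuous, differentiation gives (3.1).

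The source determines $F_s$ for almost every $s$. Design S determines $M_s$ for almost every $s$, and hence for all $s$ by continuity. In Design E, $M_s$ is the law of $Z$ given $Y>s$, and $\lambda+\lambda_c$ is the hazard of $Y$. Apply (3.1) to the indicators of a countable class of sets $B$ that determines probability laws. For almost every $s$ and all such $B$,
$$
-\tfrac{d}{ds}M_s(B)=\lambda(s)\{F_s(B)-M_s(B)\}.
$$
Any compatible hazard therefore equals $\lambda$ almost everywhere on $(0,t]\setminus\mathcal N$. In Design E it is also at most $\lambda+\lambda_c$.

Conversely, take $\tilde\lambda$ as in the theorem on $\mathcal N$ and equal to $\lambda$ elsewhere, with survival function $\tilde S$. Define $\tilde Q(T\in ds,Z\in B)=\tilde\lambda(s)\tilde S(s)F_s(B)\,ds$ for $s\le1$, and $\tilde Q=\{\tilde S(1)/S(1)\}Q$ on $\{T>1\}$. This is a probability law satisfying label shift. Because $(\tilde\lambda-\lambda)(F_s-M_s)=0$,
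$$
\tfrac{d}{ds}\{\tilde S(s)M_s(B)\}=-\tilde\lambda(s)\tilde S(s)F_s(B).
$$
Integrating from $s$ to $1$ gives $\tilde Q(T>s,Z\in B)=\tilde S(s)M_s(B)$, so every $M_s$ is unchanged. In Design S, keep $g$. In Design E, take the dropout hazard $\lambda+\lambda_c-\tilde\lambda$, which preserves $Q(Y>s,Z\in B)=H(s)M_s(B)$. The data have the same law in either case. The last two assertions follow, since the target law on $\{T\le t\}$ is $\lambda(s)S(s)F_s(dz)\,ds$. ∎

### B Technical Lemmas

Write $\|\cdot\|_r$ for the $L^r$ norm of a random vector. Constants may also depend on $r$. Using half of a sample changes only the constants.

**Lemma B.1.** *Assume A1–A2. Let $r\ge2$, let $I\subseteq(0,1]$ be an interval of length $h$, and let $u$ lie in its closure.*

*(a) Let $N$ count the source deaths in $I$. Let $\hat\mu$ and $\xi$ be their averages of $W_i$ and $W_i-\mu(X_i)$. Then $\hat\mu-\mu(u)=\xi+\beta$, where*
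$$
|\beta|\le Lh+\sqrt k\,I(N=0),\qquad \|\xi\|_r+\|I(N=0)\|_r\lesssim(n_1h)^{-1/2}.
$$
*Given $\mathcal T=\{(X_i,\Delta_i)\}_i$, the variables $\xi$ of disjoint intervals are independent and centered.*

*(b) In Design S, the average of $W$ over $A\in I$ differs from $m(u)$ by at most the oscillation of $m$ on $I$ plus $\zeta$. Here $\zeta$ does not depend on $u$, and $\|\zeta\|_r\lesssim(n_2h)^{-1/2}$.*

*(c) In Design E, let $e(s)$ be the average of $W$ over $Y>s$, minus $m(s)$. Let $\bar\varepsilon(s)$ be the sample mean of $\varepsilon(s)=\{W-m(s)\}I(Y>s)/H(s)$. For $s,s'\in[0,1]$,*
$$
\|e(s)\|_r\lesssim n_2^{-1/2},\qquad \|e(s)-\bar\varepsilon(s)\|_2\lesssim n_2^{-1},\qquad
\|e(s)-e(s')\|_2\lesssim(|s-s'|/n_2)^{1/2}+n_2^{-1}.
$$

*Proof.* In (a), the bound on $\beta$ follows from A1. Given $\mathcal T$, the summands of $\xi$ are independent, centered and bounded, so Hoeffding's inequality gives $E(|\xi|^r\mid\mathcal T)\lesssim N^{-r/2}$ for $N\ge1$. Chernoff's inequality gives $\mathrm{pr}\{N\le n_1h/(2L)\}\le e^{-n_1h/(8L)}$. These prove (a), and (b) is proved in the same way.

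In (c), $H\ge e^{-2L}$, and $\varepsilon(s)$ is bounded and centered. The identity $\bar\varepsilon=e\hat H/H$ gives $e-\bar\varepsilon=e(1-\hat H/H)$. As $|e|\le\sqrt k$, Hoeffding's inequality yields the first bound. The Cauchy–Schwarz inequality then yields the second. Finally, $E|\varepsilon(s)-\varepsilon(s')|^2\lesssim|s-s'|$, because $m$ and $1/H$ are Lipschitz and $Y$ has a bounded density on $[0,1]$. This yields the third. ∎

For a grid with cells of length $h$, we use the notation
$$
d_l=D(t_l),\qquad a_l=a(t_l),\qquad e_l=\hat m_l-m(t_l),\qquad U_l=\int_{I_l}\lambda D,\qquad\lambda_l=\int_{I_l}\lambda .
$$
With $\xi_l,\beta_l$ from Lemma B.1(a), we have $\hat U_l=U_l+e_{l-1}-e_l$ and $\hat D_l=d_l+\xi_l+\beta_l-e_l$.

**Lemma B.2.** *Assume A1–A2. Let $J\subseteq(0,1]$ have length $b$ with $\psi(b)\le1$, and suppose $b\le|D|\le10L'b$ on $J$. With $K=\lfloor1/\psi(b)\rfloor$, for every $t$,*
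$$
E\Big|\hat\Lambda_J(t)-\int_{J\cap(0,t]}\lambda\Big|\lesssim b\psi(b).
$$

*Proof.* The cell length satisfies $b\psi(b)\le h\le2b\psi(b)$, so it suffices to bound the error by a multiple of $h$. The lower bound on $h$ gives $n_1bh^2\ge1$. It also gives $n_2b^2h^3\ge1$ in Design S and $n_2bh^2\ge1$ in Design E. The oscillation of $m$ on a cell is $O(bh)$. Hence Lemma B.1 gives, in both designs,
$$
E|\xi_l|^2\lesssim bh,\quad E|\beta_l|\lesssim h,\quad \|e_l\|_2\lesssim h,\quad \|e_l-e_{l'}\|_2\lesssim bh,\quad\|\hat U_l\|_2\lesssim bh.\tag{B.1}
$$
The $j$th derivative of $\rho_b$ is $O(b^{-j-1})$, and $\rho_b(d_l)=a_l$. Replacing $\hat D_l$ by $d_l+\xi_l$ and then expanding at $d_l$, we get
$$
\rho_b(\hat D_l)=a_l+\nabla\rho_b(d_l)\xi_l+r_l,\qquad
|r_l|\lesssim\frac{|e_l|+|\beta_l|}{b^2}+\frac{|\xi_l|^2}{b^3}.
$$
Let $j$ be the number of cells with $t_l\le t$. If $j=0$, the error is at most $Lh$. Otherwise, with sums over $1\le l\le j$,
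$$
\hat\Lambda_J(t)=\sum U_l^{\rm T}a_l+\sum(e_{l-1}-e_l)^{\rm T}a_l+\sum\hat U_l^{\rm T}\nabla\rho_b(d_l)\xi_l+\sum\hat U_l^{\rm T}r_l .
$$

On $I_l$ we have $D(s)^{\rm T}a_l=1+O(h/b)$. The first sum therefore equals $\int_{J\cap(0,t]}\lambda+O(h)$.

By summation by parts, the second sum is
$$
-(e_j-e_0)^{\rm T}a_j+\sum_{l<j}(e_l-e_0)^{\rm T}(a_{l+1}-a_l).
$$
Since $|a_j|\le1/b$ and $|a_{l+1}-a_l|\lesssim h/b^2$, its $L^1$ norm is $\lesssim bh(1/b+Kh/b^2)\lesssim h$.

Given $\mathcal T$ and the target sample, the terms of the third sum are independent and centered. Its second moment is $\lesssim K(bh)^2b^{-4}(bh)=h^2$.

For the fourth sum, use the Cauchy–Schwarz inequality for $e_l$, and independence of the two samples for $\beta_l$ and $\xi_l$. Then (B.1) gives $E(|\hat U_l||r_l|)\lesssim h^2/b$. The total is $\lesssim Kh^2/b=h$. ∎

### C Proof of Theorem 3.2

Put $\omega(s)=\min\{1,\psi(|D(s)|)\}$. The function $\psi$ is decreasing, and $\psi(cx)\le c^{-5/3}\psi(x)$ for $0<c\le1$.

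Call a selected interval of length $b$ *good* if $b\le|D|\le10L'b$ on it. Condition on the first halves of the samples. Truncation cannot increase the error, so by Lemma B.2 a good interval $J$ contributes an expected error $\lesssim b\psi(b)\lesssim\int_J\omega$. Any other selected interval contributes at most $L$ times its length, and so does the set left uncovered. The selected intervals are disjoint. Therefore
$$
E|\hat\Lambda(t)-\Lambda(t)|\lesssim\int_0^1\omega+\int_0^1\mathrm{pr}(s\text{ lies in no good interval})\,ds.\tag{C.1}
$$

By Lemma B.1, a dyadic $J$ of length $b$ satisfies
$$
\sup_{s\in J}|\bar D_J-D(s)|\le L'b+\zeta_J,\qquad E\zeta_J^2\lesssim(n_0b)^{-1}.
$$
Call $J$ *regular* if $\zeta_J\le L'b$. This fails with probability $\lesssim(n_0b^3)^{-1}$. On a regular accepted interval, $|D|\ge L'b$. On a regular interval that is examined but rejected, $|D|<5L'b$. The interval $(0,1]$ is never accepted, because $|\bar D_J|\le\sqrt k<3L'$.

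Fix $s$ with $D(s)\ne0$, and let $b_s$ be the largest dyadic length not exceeding $|D(s)|/(5L')$. Suppose $\psi(b_s)\le1$, and suppose all dyadic intervals that contain $s$ and have length at least $b_s$ are regular. The one of length $b_s$ is then accepted, so $s$ lies in a selected interval of at least that length. This interval is regular and accepted, while its parent is regular and rejected. It is therefore good. By a union bound, the probability in (C.1) is
$$
\lesssim\sum_{\text{dyadic }b\ge b_s}(n_0b^3)^{-1}\lesssim(n_0b_s^3)^{-1}\le\psi(b_s)\lesssim\omega(s).
$$
If $\psi(b_s)>1$ or $D(s)=0$, then $\omega(s)\gtrsim1$ and the same bound is trivial.

Since $|\hat S-S|\le|\hat\Lambda-\Lambda|$, the risk bound follows. Consistency follows by dominated convergence. ∎

### D Proofs of Theorem 3.3 and Corollary 3.1

**Upper bounds.** Under B1, Theorem 3.2 gives a risk $\lesssim\psi(1)$. Under B2, for $q>1$,
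$$
\int_0^1\min\{1,(\delta/|D|)^q\}\le\int_0^1\mathrm{Leb}\{|D|\le\delta u^{-1/q}\}\,du\le\frac{qL\delta}{q-1}.
$$
Apply this to each term of $\psi$, with $(\delta,q)=(n_i^{-1/3},3/2)$ or $(n_2^{-1/5},5/3)$.

**A binary submodel.** It suffices to take $k=1$, padding $W$ with zeros otherwise. Let $\lambda,\mu,m$ satisfy (3.1), with $0\le\lambda\le2$, $m(0)=1/2$, and $\mu,m$ taking values in $[0,1]$.

In both populations let $Z$ given $T=s$ be Bernoulli$(\mu(s))$ for $s\le1$, and let $Z=I(s\le3/2)$ for $1<s<2$. In the source, let $T$ be uniform on $(0,2)$ and $C\equiv1$. In the target, use the hazard $\lambda$ up to time $1$. Then spread the masses $S(1)m(1)$ and $S(1)\{1-m(1)\}$ uniformly on $(1,3/2]$ and $(3/2,2)$. By (3.1), $Q(Z=1\mid T>s)=m(s)$ for $s\le1$.

Take $g\equiv1$ in Design S and $\lambda_c=3-\lambda$ in Design E. The laws of $(X,\Delta)$, $A$ and $Y$ are then fixed throughout the submodel, as is the law of $Z$ among censored source subjects. In Design E,
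$$
Q(Z=1\mid Y=s)=m(s)-m'(s)/3,
$$
which is a convex combination of $m(s)$ and $\mu(s)$.

Consider two such models with $\mu,m,\tilde\mu,\tilde m\in[1/4,3/4]$, and put $w=\tilde m-m$. On this range the Bernoulli Kullback–Leibler divergence is at most a constant times the squared difference of the means. The divergence between the laws of the full data thus satisfies
$$
\mathrm{KL}\lesssim n_1\int_0^1(\tilde\mu-\mu)^2+n_2
\begin{cases}\int_0^1w^2&\text{in Design S},\\ \int_0^1(w^2+w'^2)+w(1)^2&\text{in Design E}.\end{cases}
$$
By Le Cam's two-point bound and Pinsker's inequality (Tsybakov, 2009, Chapter 2), every estimator has risk at least
$$
\tfrac12|\tilde S(t)-S(t)|\{1-(\mathrm{KL}/2)^{1/2}\}
$$
under one of the two models. Also, $|\tilde S(t)-S(t)|\ge e^{-2}|\tilde\Lambda(t)-\Lambda(t)|$.

The base models have $\lambda\equiv1$, $m(s)=1/2-\int_0^sD$ and $\mu=m+D$. For B1 take $D(s)=e^s/20$, so that $\mu\equiv11/20$. For B2 take $D(s)=(s-s_0)/10$, with $s_0=t/2$. Below, $\delta>0$ is smaller than a constant depending only on $t$.

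**Perturbing the source.** For a function $0\le u\le1$, put
$$
\tilde m=m,\qquad\tilde\mu=\mu+uD,\qquad\tilde\lambda=1/(1+u).
$$
Then (3.1) holds and $\tilde D=(1+u)D$, so B1 or B2 is preserved. Moreover $\Lambda(t)-\tilde\Lambda(t)\ge\frac12\int_0^tu$.

- For B1, take $u\equiv\delta$. Then $\mathrm{KL}\lesssim n_1\delta^2$.
- For B2, take $u(s)=(1-|s-s_0|/\delta)_+$. Then $uD$ is $(1/5)$-Lipschitz and $\mathrm{KL}\lesssim n_1\delta^3$.

**Perturbing the target.** Put $\tilde\mu=\mu$ and $\tilde\lambda=1+\eta$ with $|\eta|\le1$. Let $\tilde m$ solve (3.1) with $\tilde m(0)=1/2$. Then
$$
w'=\tilde\lambda w-\eta D,\qquad w(s)=-\int_0^se^{\tilde\Lambda(s)-\tilde\Lambda(x)}\eta(x)D(x)\,dx .
$$
For the B1 base model, $\tilde D=e^{\tilde\Lambda}/20$. Thus B1 is preserved, and $w$ vanishes wherever $\tilde\Lambda=\Lambda$.

- For B1 in Design E, take $\eta\equiv\delta$. Then $|w|+|w'|\lesssim\delta$, so $\mathrm{KL}\lesssim n_2\delta^2$.
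- For B1 in Design S, take $\eta=1$ on $(t-\delta,t]$, $\eta=-1$ on $(t,t+\delta]\cap(0,1]$, and $\eta=0$ elsewhere. Then $w=O(\delta)$ on these intervals and $w=0$ elsewhere, so $\mathrm{KL}\lesssim n_2\delta^3$.
- For B2, take $\eta(s)=I(|s-s_0|\le\delta)$. Before this window, $w=0$. Inside it, $w=O(\delta^2)$ and $w'=O(\delta)$. After it, both are $O(\delta^3)$, because $\int\eta D=0$ and $e^{-\tilde\Lambda}$ is Lipschitz. Hence $\mathrm{KL}\lesssim n_2\delta^5$ in Design S and $\mathrm{KL}\lesssim n_2\delta^3$ in Design E. Also $\tilde D'=1/10-w'\ge1/20$, so B2 holds with $L=40$ and there is one crossing, near $s_0$.

For small $\delta$, all these models satisfy A1–A2 and have means in $[1/4,3/4]$. In every case $|\tilde\Lambda(t)-\Lambda(t)|\ge t\delta/2$. When $\mathrm{KL}\lesssim n_i\delta^j$, choose $\delta=cn_i^{-1/j}$ with $c$ small enough that $\mathrm{KL}\le1/2$. Each term in the table is then a lower bound up to a constant, and hence so is each sum. ∎

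**Proof of the corollary.** We have $Q(T>t\mid Z\in B)=S(t)M_t(B)/M_0(B)$, and $s\mapsto M_s(B)$ is $L$-Lipschitz by (3.1). Parts (b) and (c) of Lemma B.1 do not use the smoothness of $\mu$, so they apply to the score $I(Z\in B)$. They estimate $M_t(B)$ and $M_0(B)$ with error $O(n_2^{-1/3})$ in Design S, using $h=n_2^{-1/3}$, and $O(n_2^{-1/2})$ in Design E. Substitute these estimates and $\hat S(t)$, truncating the denominator below at $1/L$. The errors add, up to constants. ∎

### E Proof of Theorem 3.4

Let $h=1/K$ and $\nu=n_0h$. Then $h=o(n_0^{-1/2})$ and $\nu/n_0^{1/3}\to\infty$. All sums over cells are restricted to $t_l\le t$.

Let $N_l$ count the source deaths in $I_l$, and put $\pi_l=\int_{I_l}p\ge h/L$. By Chernoff's inequality, the event $\max_l|N_l/(n_1\pi_l)-1|\le\nu^{-1/4}$ has probability tending to one. We work on this event and take moments conditionally on $\mathcal T$. Lemma B.1 and its proof give
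$$
|\beta_l|\lesssim h,\quad\|\xi_l\|_r\lesssim\nu^{-1/2},\quad|\hat V_l|\lesssim(n_1h)^{-1},\quad\|e_l\|_r\lesssim n_0^{-1/2},\quad\|\hat U_l-U_l\|_2\lesssim h\nu^{-1/2}.\tag{E.1}
$$
In particular $\|\hat U_l\|_2\lesssim h$. The conditional means of the $W_i$ within a cell differ by at most $Lh$, so the formula for the mean of a sample covariance matrix gives
$$
E\hat V_l=E\xi_l\xi_l^{\rm T}+O(h^2/N_l).\tag{E.2}
$$

**Expansion.** By Taylor's theorem and (E.1),
$$
\hat R_l=a_l+\nabla\varrho(d_l)(\xi_l-e_l)+\tfrac12\nabla^2\varrho(d_l)[\xi_l\xi_l^{\rm T}-\hat V_l]+r_l,
$$
where $\|r_l\|_2\lesssim h+(n_0\nu)^{-1/2}+\nu^{-3/2}=o(n_0^{-1/2})$. Multiply by $\hat U_l^{\rm T}$ and sum over cells.

The remainders contribute $o_p(n_0^{-1/2})$. Given the target sample, the quadratic terms are independent. By (E.2) their means sum to $O_p(h^2)$, and their centered sum has second moment $\lesssim Kh^2\nu^{-2}=(n_0\nu)^{-1}$. They too contribute $o_p(n_0^{-1/2})$.

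In the linear terms we may replace $\hat U_l$ by $U_l$. The resulting error involving $\xi_l$ has second moment $\lesssim Kh^2\nu^{-2}$, and the error involving $e_l$ has $L^1$ norm $\lesssim(n_0\nu)^{-1/2}$. Finally, $U_l=\lambda_ld_l+O(h^2)$, and differentiating $x/|x|^2$ gives $d_l^{\rm T}\nabla\varrho(d_l)=-a_l^{\rm T}$. Therefore
$$
\hat\Lambda^{\rm c}(t)-\Lambda(t)=-\sum\lambda_la_l^{\rm T}\xi_l+\mathcal L_he+o_p(n_0^{-1/2}),\tag{E.3}
$$
where $\mathcal L_hf=\sum a_l^{\rm T}\{f(t_{l-1})-f(t_l)+\lambda_lf(t_l)\}$. The two leading terms depend on different samples.

**Source term.** Given $\mathcal T$, the variable $\sqrt{n_1}\sum\lambda_la_l^{\rm T}\xi_l$ is a sum over subjects of independent centered terms, each $O(n_1^{-1/2})$. Its variance is
$$
\{1+o(1)\}\,n_1^{-1}\sum_i\Delta_if_h(X_i),
$$
where $f_h(s)=(\lambda_l/\pi_l)^2a_l^{\rm T}v(s)a_l$ on the cells with $t_l\le t$, and $f_h=0$ elsewhere. The functions $f_h$ are uniformly bounded. By Lebesgue's differentiation theorem they converge to $(\lambda/p)^2a^{\rm T}va$ almost everywhere on $(0,t)$. Dominated convergence and Chebyshev's inequality show that the variance tends in probability to $\sigma_P^2$. Lindeberg's theorem gives the limit $N(0,\sigma_P^2)$.

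**Target term.** Since $a$ is Lipschitz, summation by parts gives
$$
\mathcal L_hf=\sum_{l\ge0}\gamma_l^{\rm T}f(t_l),\qquad\sum_{l\ge0}|\gamma_l|\lesssim1.\tag{E.4}
$$
By Lemma B.1(c), $\mathcal L_he=\mathcal L_h\bar\varepsilon+O_p(n_2^{-1})$. The variables $\mathcal L_h\varepsilon$ are centered and uniformly bounded. The paths of $\varepsilon$ are right-continuous, have bounded variation, and are almost surely continuous at $t$. Thus, almost surely and in $L^2$,
$$
\mathcal L_h\varepsilon\to-\int_{(0,t]}a^{\rm T}d\varepsilon+\int_0^t\lambda a^{\rm T}\varepsilon .
$$
The path of $\varepsilon$ jumps by $-\{W-m(Y)\}/H(Y)$ at $Y$. Before $Y$ its derivative is $\{\lambda D+(\lambda+\lambda_c)(W-m)\}/H$. Since $a^{\rm T}D=1$, the limit equals $\chi$. Hence $\sqrt{n_2}\,\mathcal L_he\xrightarrow{d}N(0,\sigma_Q^2)$. Together with (E.3), this proves asymptotic normality.

**Variance estimation.** As $K\nu^{-2}\to0$, fourth moments and a union bound show that $\max_l|\hat R_l-a_l|$, $\max_l|e_l|$ and $\max_l|\hat H(t_l)-H(t_l)|$ are $o_p(1)$. Also,
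$$
|\hat\lambda_l-\lambda_l|\lesssim|\hat U_l-U_l|+h|\hat R_l-a_l|+h^2 .
$$
It follows that $h^{-1}\sum(\hat\lambda_l-\lambda_l)^2=o_p(1)$, and hence that $\sum|\hat\lambda_l-\lambda_l|=o_p(1)$.

Since $n_1|\hat V_l|\lesssim1/h$, the first part of $\hat s^2$, multiplied by $n_1$, equals $n_1\sum\lambda_l^2a_l^{\rm T}\hat V_la_l+o_p(1)$. These summands are conditionally independent and $O(h)$. The sum thus differs from its conditional mean by $o_p(1)$, and that mean tends to $\sigma_P^2$ in probability by (E.2).

For the second part, on the event $\hat H(1)\ge H(1)/2$, whose probability tends to one,
$$
\max_j\sum_l|\hat\varepsilon_{j,l-1}-\hat\varepsilon_{jl}|\lesssim1+\sum|\hat U_l|=O_p(1).
$$
We may therefore replace $(\hat R_l,\hat\lambda_l)$ by $(a_l,\lambda_l)$ in $\hat\chi_j$, with an error that is $o_p(1)$ uniformly in $j$. Then (E.4) gives $\max_j|\hat\chi_j-\mathcal L_h\varepsilon_j|=o_p(1)$. The variables $\mathcal L_h\varepsilon_j$ are independent and bounded, with second moment tending to $\sigma_Q^2$. Thus $n_2^{-1}\sum_j\hat\chi_j^2\xrightarrow{p}\sigma_Q^2$. ∎
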